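# When Does a Cross-Validated Stopping Constant Transfer? Hybrid Selection for Kernel-Based Gradient Descents

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid selection strategy for kernel-based gradient descent (KGD) tunes the constant of a stopping rule on a pilot sample of size $L$ and reuses it on all $n$ observations. We determine when this transfer works. For eigenvalues $\lambda_\ell\sim c\,\ell^{-1/s}$ and power-law targets, the tuned constant has an explicit limit, and the output asymptotically matches the best iterate, however slowly $L$ grows. For general targets and small pilots, the published rule loses a factor of exact order $\log L/(\log\log L)^s$ in the worst case. Deleting one term of the rule reduces this factor to at most $(1-s)/(s(e^{1-s}-1))$, and a cumulative version reduces it to $1$. The noise may be heteroscedastic, and its level is unknown. If the eigenvalues are only of order $\ell^{-1/s}$, the transfer can lose a power of $n$.

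## 1. Introduction

The number of iterations is the regularization parameter of KGD. Splitting methods select it by validation, at the cost of samples or repeated training. Bias–variance methods, such as the Lepskii and discrepancy principles, compare a statistic with a threshold. The threshold contains a constant, and the values supplied by theory are usually too large for practice.

Liu, Lei, Chang and Lin (2026) combine the two approaches in their hybrid selection strategy (HSS). They choose the constant by hold-out on a subsample and then run the rule on the whole sample, on the grounds that the constant does not depend on the sample size. Their guarantee requires every candidate to exceed a conservative bound, so it does not use the validation step. This leaves a natural question: *is the constant that validation selects at one sample size the right constant at another?*

We answer by computing the stopping statistic, the generalization error and the validation increments to first order along the whole path. Three findings follow.

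First, validation keeps the constant a fixed distance above a critical value at which the rule breaks down. No lower bound on the candidates is needed.

Second, the published statistic has two terms, and they behave differently. The RKHS-norm term has an optimal constant $\sigma/\sqrt{\Gamma(s)}$ that does not depend on the target. The empirical-norm term makes the constant depend on the smoothness seen by the pilot, and this can make the transfer arbitrarily inefficient.

Third, an arbitrarily small pilot suffices for asymptotically exact selection, provided the spectrum is regular. Two-sided polynomial bounds on the eigenvalues are not enough.

Section 2 introduces the strategy and related work. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

## 2. KGD with hybrid selection strategy

### 2.1 KGD with hybrid selection strategy

Let $D=\{(x_i,y_i)\}_{i=1}^n$ be drawn independently from $\rho$. The marginal $\rho_X$ has full support on a compact space $\mathcal X$, and $f_\rho$ is the regression function. Let $K$ be a Mercer kernel with RKHS $\mathcal H_K$ and $\kappa^2=\sup_xK(x,x)<1$. KGD is defined by
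$$f_0=0,\qquad \Delta_t:=f_{t+1}-f_t=\frac1n\sum_{i=1}^n(y_i-f_t(x_i))K_{x_i}.$$

Write $\|\cdot\|_\rho$, $\|\cdot\|_D$ and $\|\cdot\|_K$ for the $L^2_{\rho_X}$, empirical and RKHS norms. Let $\mathcal N_D(\lambda)=\mathrm{Tr}[(\lambda nI+\mathbb K)^{-1}\mathbb K]$, where $\mathbb K$ is the kernel matrix. For fixed $\theta\ge0$, set
$$\Psi_{D,t}=t^{1/2}\|\Delta_t\|_K+\theta\,t\|\Delta_t\|_D,\qquad 
\mathcal W_{D,t}=\frac{\sqrt t}{n}+\frac{\sqrt{\max\{\mathcal N_D(t^{-1}),1\}}\,(1+\sqrt{t/n})}{\sqrt n}.$$
Liu et al. use $\theta=1$. The horizon $T=T_D$ is any integer that lies in $[c_1n/\log n,\;c_2n/\log n]$ with probability tending to one. Their horizon has this property under our assumptions, by Lemma A.2.

**Definition 1 (Backward selection principle, BSP).** For $C>0$, $t_D(C)$ is the largest integer $t\in[1,T]$ with $\Psi_{D,t}\ge C\,\mathcal W_{D,t}$. If there is none, $t_D(C)=T$.

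**Algorithm 1 (KGD with HSS).**

1. Draw $L\le n$ observations at random from $D$. Split them in a fixed proportion into a training set $D'$ of size $m$ and a validation set.
2. Run KGD on $D'$, and let $V(t)$ be the mean squared validation error of iterate $t$.
3. Choose any minimizer $\hat C$ of $V(t_{D'}(C))$ over $C>0$.
4. Run KGD on $D$ and output $f_{\hat t}$, where $\hat t=t_D(\hat C)$.

The *price* of a selected time $t$ is
$$\Pi_n(t)=\frac{\|f_t-f_\rho\|_\rho^2}{\min_{1\le u\le T}\|f_u-f_\rho\|_\rho^2}.$$
The benchmark is the best iterate on the same full sample. Throughout, $L=L_n\to\infty$ and $\rho$ is fixed.

⋄ **Candidates and horizon.** Algorithm 1 differs from the original in two ways. It allows all positive constants in place of a grid, and the pilot uses its own horizon $T_{D'}$. Step 3 is still a finite search.

⋄ **Step size.** A step size $\beta$ with $\beta\kappa^2<1$ is absorbed by replacing $K$ with $\beta K$. This rescales $\theta$ and, asymptotically under Assumption 2, the constant $C$.

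### 2.2 Related works

• **Threshold rules.** Adaptive rates are known for the Lepskii principle (Blanchard, Mathé and Mücke, 2019) and for discrepancy principles (Celisse and Wahl, 2021; Nguyen and Mücke, 2026). Wang, Chen and Wang (2026) treat increment rules with random features. Blanchard, Hoffmann and Reiß (2018) prove oracle-type inequalities in inverse problems. These results prescribe the threshold from noise parameters and hold up to constant or logarithmic factors. We analyze a learned threshold and obtain leading constants.

• **Unbiased risk estimation and minimal penalties.** Mallows' (1973) criterion is asymptotically optimal for linear smoothers with known constant noise variance (Li, 1987; Kneip, 1994). The rule in Theorem 4 is that criterion written in increments, with a different calibration. The distinction between a critical and an optimal constant is due to Birgé and Massart (2007). See also Arlot and Bach (2009) and Lacour and Massart (2016).

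• **Tuning on subsamples.** Marron (1987) and Hall and Robinson (2009) rescale a bandwidth chosen on subsamples, using a known order of smoothness. HSS uses no such information. The usual hold-out bounds (Caponnetto and Yao, 2010) have a remainder of order at least $1/L$, so they do not give optimal rates for small pilots.

• **Learning curves.** Li, Gan, Shi and Lin (2024) obtain exact error curves of spectral algorithms by contour integration. We use their device in Lemma A.4. Here the approximation must be uniform in time and must cover the stopping statistic and the validation increments.

## 3. Theoretical behaviors

### 3.1 Bias and variance analysis of KGD

Let $(\lambda_\ell,\varphi_\ell)$ be the positive eigenvalues of the integral operator $L_K$, in nonincreasing order, with $L^2_{\rho_X}$-orthonormal eigenfunctions. Write $\varepsilon=y-f_\rho(x)$ and $f_\rho=\sum_\ell a_\ell\varphi_\ell$. For real $t\ge0$, put
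$$\mu_k(t)=\sum_\ell\lambda_\ell^k(1-\lambda_\ell)^{2t}a_\ell^2,\qquad b=\mu_0,\qquad B_k=t^k\mu_k,\qquad \chi=B_2/B_1 .$$
Here $b$ is the squared bias, and $\chi$ measures the smoothness of the target at time $t$.

**Assumption 1 (Noise).** For some $M_0$, $E[|\varepsilon|^k\mid x]\le k!M_0^k$ for all $k\ge2$. Moreover, $k^{-1}\sum_{\ell\le k}E[\varepsilon^2\varphi_\ell(x)^2]\to\sigma^2>0$.

**Assumption 2 (Spectrum).** For some $s\in(0,1)$ and $c_K>0$, $\lambda_\ell\sim(c_K/\ell)^{1/s}$.

**Assumption 3 (Target).** $f_\rho\in\mathcal H_K$, and for some $\gamma\in(0,s)$, $b(t)\ge\exp(-t^\gamma)$ for all large $t$.

The limit in Assumption 1 exists whenever the conditional variance is constant. For a multiple of $1+\min(x,x')$ with uniform design on $[0,1]$, it exists for every variance profile, by the Riemann–Lebesgue lemma. That kernel has $s=1/2$.

Assumption 3 excludes only extremely smooth members of $\mathcal H_K$. Its lower bound holds if $\sum_{\ell\ge k}a_\ell^2\ge e^{-ck}$ for all large $k$, as one sees by taking $k\approx t^{s/(1+s)}$.

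Define
$$\alpha=2^{s-1},\qquad C_\star=\frac{\sigma}{\sqrt{\Gamma(s)}},\qquad v(t)=\sigma^2c_K\Gamma(1-s)(2-2^s)\frac{t^s}{n},\qquad R=b+v,\qquad h=\frac{2\mu_1}{v'} .$$
To first order, $h$ is the rate of decrease of the bias divided by the rate of increase of the variance. The best iterate therefore has $h\approx1$. Finally, let
$$\mathcal J(h,\chi)=\sqrt{\alpha+(1-\alpha)h}+\theta\sqrt{\tfrac12\alpha(1-s)+(1-\alpha)h\chi},$$
and write $J(t)=\mathcal J(h(t),\chi(t))$, $J_0=\mathcal J(0,0)$ and $J_1=\mathcal J(1,0)>J_0$.

**Proposition 1.** *Under Assumptions 1–3, there is a sequence $\eta_n\to0$ such that the following hold for integer times, with probability tending to one:*
$$\Big|\frac{\Psi_{D,t}}{C_\star\mathcal W_{D,t}J(t)}-1\Big|\le\eta_n\qquad(\log n\le t\le T),\tag{1}$$
$$\big|\,\|f_t-f_\rho\|_\rho^2/R(t)-1\big|\le\eta_n\qquad(1\le t\le T).\tag{2}$$
*If $V$ is computed on an independent sample of size comparable to $n$, then also, for $1\le t<u\le T$,*
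$$|V(u)-V(t)-R(u)+R(t)|\le\eta_n\,[\,b(t)-b(u)+v(u)-v(t)\,].\tag{3}$$

The error in (3) is relative to the increments, even when $u=t+1$. This is what lets validation locate the constant when a wide range of constants give nearly the same risk.

**Proposition 2.** *Let Assumptions 1–3 hold and fix $C$. If $C<C_\star J_0$, then $t_D(C)=T$ with probability tending to one. If $C>C_\star J_0$, then $\Pi_n(t_D(C))=O_P(1)$.*

The critical constant $C_\star J_0$ accounts for the jump to $T$ at small constants that Liu et al. observe numerically.

### 3.2 Transfer of the selected constant

**Theorem 1 (Power-law targets).** *Let Assumptions 1–2 hold. Suppose that $\sum_{\lambda_\ell\le\lambda}a_\ell^2\sim c\lambda^{2r}$ as $\lambda\to0$, with $c>0$ and $r>1/2$. For every $\theta\ge0$ and every $L_n\to\infty$,*
$$\hat C\to C_\star\,\mathcal J(1,r+\tfrac12)\qquad\text{and}\qquad\Pi_n(\hat t)\to1\qquad\text{in probability.}$$

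By (2), hold-out with half of the data has price at least $2^{2r/(2r+s)}-o_P(1)$ on these targets. HSS improves on it even with $L=\lceil\log n\rceil$.

The limit of $\hat C$ depends on $r$ exactly when $\theta>0$. The next two theorems show the effect of this dependence. Put
$$\Lambda_s=\frac{1-s}{s(e^{1-s}-1)}>1.$$

**Theorem 2 (The RKHS term alone).** *Let $\theta=0$, and let Assumptions 1–3 hold. For every $L_n\to\infty$ and $\epsilon>0$, with probability tending to one,*
$$1-\epsilon\le\frac{\hat C^2}{C_\star^2}\le\alpha+(1-\alpha)\Lambda_s+\epsilon\qquad\text{and}\qquad\Pi_n(\hat t)\le\Lambda_s+\epsilon .$$
*Both endpoints of the interval for $\hat C$ are attained as limits along a subsequence, for suitable targets satisfying Assumption 3. For another such target, $\Pi_n(\hat t)\ge e^{s-1}/s-o_P(1)$ along a subsequence.*

For $s=1/2$, the selected constant is asymptotically confined to $[0.751\sigma,0.809\sigma]$, while the critical constant is about $0.632\sigma$. The worst-case price lies between $1.21$ and $1.55$. For $s=3/4$, it lies between $1.03$ and $1.18$.

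**Theorem 3 (The published statistic).** *Let $\theta>0$, and let Assumptions 1–3 hold. Then*
$$C_\star J_1-o_P(1)\le\hat C=O_P(\sqrt{\log L}),\qquad 
\Pi_n(\hat t)=O_P\Big(\min\Big\{\frac nL,\ \frac{\log L}{(\log\log L)^s}\Big\}\Big).$$
*If $L\log L\le n$, there are a target satisfying Assumption 3 and a constant $c>0$ such that, along a subsequence and with probability tending to one,*
$$\hat C\ge c\sqrt{\log L}\qquad\text{and}\qquad\Pi_n(\hat t)\ge\frac{c\log L}{(\log\log L)^s}.$$

The published rule thus has bounded price when the pilot is a fixed fraction of the data. With a small pilot, a target can look analytic and drive the constant up. The rule then ignores a component that only the full sample could recover.

### 3.3 Exact transfer and the role of the spectrum

Two changes remove the remaining loss: read the constant off at the best pilot time, and accumulate the increments. Take $\theta=0$ and define
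$$t_{HO}\in\arg\min_{1\le t\le T_{D'}}V(t),\qquad\check C=\frac{\Psi_{D',t_{HO}}}{\mathcal W_{D',t_{HO}}},\qquad
\check t\in\arg\min_{1\le t\le T}\sum_{k=1}^{t-1}\frac{\check C^2\mathcal W_{D,k}^2-\Psi_{D,k}^2}{k}.$$

**Theorem 4 (Exact transfer).** *Under Assumptions 1–3, for every $L_n\to\infty$, we have $\check C\to\sigma/\sqrt{\Gamma(s)}$ and $\Pi_n(\check t)\to1$ in probability.*

This rule uses no knowledge of $s$, of the smoothness of the target, or of the variance profile. The last theorem shows that Algorithm 1 needs more from the spectrum than the usual capacity condition.

**Theorem 5 (Failure of transfer).** *Let $\theta\ge0$, $L_n\to\infty$ and $L_n\le n/\log^3n$. There are a Mercer kernel with $\lambda_\ell\asymp\ell^{-4}$ and a target satisfying Assumption 3 with the following property. Under uniform design on $[0,1]$ and independent Gaussian noise, $\Pi_n(\hat t)\ge n^{1/8}$ with probability tending to one along a subsequence.*

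| Setting | Selected constant | Price |
|---|---|---|
| Power-law target, any $\theta$ | explicit limit | tends to $1$ |
| General target, $\theta=0$ | sharp explicit interval | at most $\Lambda_s$ |
| General target, $\theta>0$, $L\log L\le n$ | up to order $\sqrt{\log L}$ | worst case $\asymp\log L/(\log\log L)^s$ |
| General target, cumulative rule | tends to $\sigma/\sqrt{\Gamma(s)}$ | tends to $1$ |
| Only $\lambda_\ell\asymp\ell^{-4}$ | can fall below a later noise peak | can exceed $n^{1/8}$ |

## 4. Further discussion

For prediction, the results favor dropping the empirical-norm term from BSP. They also show that the cost of calibration can be made negligible when the spectrum is regular.

Our statements are asymptotic and concern the $L^2$ error. They complement the finite-sample and RKHS-norm bounds of Liu et al., and we report no experiments. For $\theta=0$, we have located the worst-case price only within a factor $e/(e-1)$. Finite combinations of eigenfunctions are not covered. The divergence in Theorem 3 requires that the candidates have no fixed upper bound.

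## Appendix A: Operator representations and operator concentrations

This appendix uses Assumptions 1 and 3, but only $\lambda_\ell\asymp\ell^{-1/s}$ in place of Assumption 2. The symbols $o$, $O_P$ and $o_P$ are uniform over integers $1\le t\le c_2n/\log n$, unless a smaller range is given. Positive constants $c,c'$ may change from line to line.

On $\mathcal H_K$, let $\Sigma=L_K$, $\hat\Sigma=n^{-1}\sum_iK_{x_i}\otimes K_{x_i}$ and $A=(\Sigma+t^{-1})^{1/2}$. Put
$$z_\ell=\frac1n\sum_i\varepsilon_i\varphi_\ell(x_i),\qquad\xi=\frac1n\sum_i\varepsilon_iK_{x_i}=\sum_\ell\lambda_\ell z_\ell\varphi_\ell,$$
$$|g|_t^2=\|Ag\|_K^2=\|g\|_\rho^2+t^{-1}\|g\|_K^2,\qquad\mathcal S_t=\|A^{-1}(\hat\Sigma-\Sigma)A^{-1}\|,$$
$$w_t^2=t^s/n,\qquad\omega_t^2=\log(2t)/n,\qquad E_t=B_1+w_t^2 .$$
With $e_t=f_t-f_\rho$ and $\phi_t(u)=(1-(1-u)^t)/u$, the iteration gives
$$e_t=-(I-\hat\Sigma)^tf_\rho+\phi_t(\hat\Sigma)\xi,\qquad\Delta_t=\xi-\hat\Sigma e_t=(I-\hat\Sigma)^t(\hat\Sigma f_\rho+\xi).\tag{A1}$$
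Let $\tilde e_t$ and $\tilde\Delta_t$ be the same expressions with $\Sigma$ in place of $\hat\Sigma$.

**Lemma A.1.** *For $k=0,1,2$ and $t\ge1$, we have $\mu_k(t)\ge e^{-ct^\gamma}$ and $-t\mu_k'/\mu_k\lesssim t^\gamma$. Moreover,*
$$\chi\lesssim t^\gamma,\qquad B_1+B_2\lesssim t^{-1},\qquad B_2\le B_1\log n+O(1/n).$$
*For $t\le2\log n$, we have $w_t^2\le n^{-1+o(1)}\min(b,B_1)$. On the whole range,*
$$\omega_t(\sqrt{B_1+B_2}+w_t)=o(E_t),\qquad\omega_t^2=o(\min(b,B_1)+w_t^2).\tag{A2}$$

*Proof.* Cauchy–Schwarz gives $\mu_k(t)^2\le\mu_{k-1}(0)\mu_{k+1}(t)$, where $\mu_{-1}(0)=\|f_\rho\|_K^2$. So the lower bound on $b$ passes to $\mu_1$ and $\mu_2$. Each $\mu_k$ is log-convex, whence $-t\mu_k'/\mu_k\le\log(\mu_k(0)/\mu_k(t))\lesssim t^\gamma$. Since $-\mu_1'\ge2\mu_2$, this bounds $\chi$.

The bound $B_1+B_2\lesssim1/t$ follows from $f_\rho\in\mathcal H_K$. Splitting the sum for $B_2$ at $t\lambda_\ell=\log n$ gives the next bound.

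For $t\le2\log n$, both $b$ and $B_1$ are at least $n^{-o(1)}$, while $w_t$ and $\omega_t$ are $n^{-1/2+o(1)}$. For larger $t$, we have $t^{\gamma/2}\omega_t=o(w_t)$. These two facts prove the remaining claims. ∎

**Lemma A.2.** *We have $\mathcal S_t=O_P(\sqrt t\,\omega_t)$ and $\mathcal S_t=o_P(1)$. For deterministic $g_t\in\mathcal H_K$, we have $\langle g_t,\xi\rangle_K=O_P(\omega_t|g_t|_t)$. For $t\ge\log n$, both $\mathcal N_D(t^{-1})$ and $n\mathcal W_{D,t}^2$ equal $(1+o_P(1))\mathcal N(t^{-1})$, where $\mathcal N(t^{-1})=\mathrm{Tr}(\Sigma A^{-2})\asymp t^s$.*

*Proof.* We use the operator Bernstein inequality (Minsker, 2017). Let $Z_i$ be i.i.d., centered, self-adjoint Hilbert–Schmidt operators with $\|Z_i\|\le U$ and $EZ_i^2\preceq\mathbf V$. Then, with probability at least $1-\delta$,
$$\Big\|\frac1n\sum_iZ_i\Big\|\lesssim\frac{Up}n+\sqrt{\frac{\|\mathbf V\|p}n},\qquad p=\log\frac{4\,\mathrm{Tr}\mathbf V}{\delta\|\mathbf V\|}.$$

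Let $\zeta_t=\sup_x\|A^{-1}K_x\|_K^2\le t$. Uniform convergence of the Mercer series gives
$$\frac{\zeta_t}t=\sup_x\sum_\ell\frac{\lambda_\ell\varphi_\ell(x)^2}{1+t\lambda_\ell}\to0\qquad(t\to\infty).$$
Apply the inequality to the centered version of $A^{-1}K_x\otimes A^{-1}K_x$, with $U=\zeta_t$ and $\mathbf V=\zeta_t\Sigma A^{-2}$. Use failure probability $\delta/(2t^2)$ and sum over $t$. Since $t\omega_t^2=O(1)$, we obtain $\mathcal S_t=O_P(\sqrt{\zeta_t}\,\omega_t)$, which proves the first two claims.

The scalar Bernstein inequality and the same union bound give
$$\langle g_t,\xi\rangle_K=O_P(\omega_t\|g_t\|_\rho+\omega_t^2\|g_t\|_\infty).$$
The third claim follows because $\|g_t\|_\infty\le\sqrt t\,|g_t|_t$.

Finally, $\mathcal N_D(t^{-1})=(1+O(\mathcal S_t))\mathrm{Tr}(\hat\Sigma A^{-2})$. This trace is an average of i.i.d. variables in $[0,t]$ with mean $\mathcal N(t^{-1})$. By the scalar Bernstein inequality, its deviation is $O_P(\sqrt{\mathcal N(t^{-1})}+1)$. Since $t/n\to0$, the claim about $\mathcal W_{D,t}$ follows. ∎

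**Lemma A.3.** *Suppose that $G_t(0)=0$ and $|G_t'(u)|\lesssim t(1+tu)^{-2}$ on $[0,\kappa^2]$. Then $\sum_\ell G_t(\lambda_\ell)(z_\ell^2-\sigma^2/n)$ is $O_P(w_t^2)$, and it is $o_P(w_t^2)$ for $t\ge\log n$.*

*Proof.* Let $Z_k=n\sum_{\ell\le k}z_\ell^2$ and $X=\varepsilon(\varphi_\ell(x))_{\ell\le k}$. We have $\sum_{\ell\le k}\varphi_\ell^2\le1/\lambda_k$ and $\|EXX^\top\|\lesssim1$. Hence, for $k\lesssim n^s$,
$$\mathrm{Var}\,Z_k\le\frac{E|X|^4}n+2\|EXX^\top\|_F^2\lesssim\frac k{n\lambda_k}+k\lesssim k.$$
Apply Chebyshev's inequality along perfect squares $k$, and use monotonicity of $Z_k$ and $EZ_k$ in between. This gives $\max_{k\le n^s}k^{-7/8}|Z_k-EZ_k|=O_P(1)$. By Assumption 1, it follows that $|Z_k-\sigma^2k|\le O_P(1)\,\epsilon_kk$, with deterministic $\epsilon_k\to0$.

Let $k(u)=\#\{\ell\le n^s:\lambda_\ell>u\}\lesssim u^{-s}$. Then
$$\sum_{\ell\le n^s}G_t(\lambda_\ell)(nz_\ell^2-\sigma^2)=\int_0^{\kappa^2}G_t'(u)\,\big(Z_{k(u)}-\sigma^2k(u)\big)\,du.$$
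For every $\delta>0$, we have $\epsilon_kk\le\delta k+c_\delta$. The integral is therefore at most $O_P(1)(\delta t^s+c_\delta)$ in absolute value.

The remaining indices contribute at most a multiple of $t\sum_{\ell>n^s}\lambda_\ell(nz_\ell^2+\sigma^2)$. By Markov's inequality, this is $O_P(tn^{s-1})=o_P(t^s)$. ∎

Taking $G_t(u)=tu/(1+tu)$ gives $\|A^{-1}\xi\|_K=O_P(w_t)$.

**Lemma A.4.** $|e_t-\tilde e_t|_t+t|\Delta_t-\tilde\Delta_t|_t=O_P(\omega_t)+o_P(w_t)$.

*Proof.* Work on the event $\mathcal S_t\le1/2$. Let $\mathcal C$ be the boundary of the triangle with vertices $-1/t$ and $1\pm i(1+1/t)/4$. For $z\in\mathcal C$ and $u\in[0,\kappa^2]$,
$$|z-u|\gtrsim u+1/t,\qquad|1-z|^t\lesssim e^{-ct|z|}.$$
To check the second bound, note that $|1-z|\le1+1/t-3y/4$ on the sides $z=-1/t+y(1\pm i/4)$, and that $|1-z|\le1/2$ on the vertical side.

The first bound shows that $A(z-\Sigma)^{-1}A$ and $A(z-\hat\Sigma)^{-1}A$ have bounded norms. Let $F$ be analytic on the closed triangle, with $|F(z)|\lesssim(1+t|z|)^{-2}$ on $\mathcal C$. Cauchy's formula and the resolvent identity give
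$$\|A(F(\hat\Sigma)-F(\Sigma))A\|\lesssim\mathcal S_t\int_{\mathcal C}|F(z)|\,|dz|\lesssim\mathcal S_t/t .$$
This applies to $(1-z)^t$, to $tz(1-z)^t$, and to
$$\frac{\phi_t(z)}t-\frac1{2+tz}=\frac2{tz(2+tz)}-\frac{(1-z)^t}{tz}.$$
For $F(z)=(2+tz)^{-1}$, the bound $\mathcal S_t/t$ follows directly from the resolvent identity.

By (A1), the quantity in the lemma is at most a multiple of $\mathcal S_t(t^{-1/2}\|f_\rho\|_K+\|A^{-1}\xi\|_K)$. Lemmas A.2 and A.3 finish the proof. ∎

Define the following noise terms, each of order $w_t^2$:
$$q=\frac{\sigma^2}n\sum_\ell t\lambda_\ell(1-\lambda_\ell)^t,\qquad q_k=\frac{\sigma^2}n\sum_\ell(t\lambda_\ell)^k(1-\lambda_\ell)^{2t}\quad(k=1,2),$$
$$\bar v=\frac{\sigma^2}n\sum_\ell\big(1-(1-\lambda_\ell)^t\big)^2 .$$

**Lemma A.5.** *With $V$ as in Proposition 1,*
$$\Psi_{D,t}=(1+o_P(1))\big(\sqrt{B_1+q_1}+\theta\sqrt{B_2+q_2}\big),\qquad\|e_t\|_\rho^2=(1+o_P(1))(b+\bar v),$$
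$$V(t+1)-V(t)=b(t+1)-b(t)+2(q-q_1)/t+o_P(E_t/t).$$

*Proof.* The coefficients of $\tilde\Delta_t$ in the basis $(\varphi_\ell)$ are $\lambda_\ell(1-\lambda_\ell)^t(a_\ell+z_\ell)$. Expand $t\|\tilde\Delta_t\|_K^2$, $t^2\|\tilde\Delta_t\|_\rho^2$ and $t\langle\tilde\Delta_t,\xi\rangle_K$.

Lemma A.3 handles the terms that are quadratic in $z$. Each cross term is a constant times $\langle F(\Sigma)f_\rho,\xi\rangle_K$ with $|F(u)|\le tu(1-u)^t$. By Lemma A.2, it is $O_P(\omega_t\sqrt{B_1+B_2})$. Lemma A.1 then gives
$$t\|\tilde\Delta_t\|_K^2=B_1+q_1+o_P(E_t),\quad t^2\|\tilde\Delta_t\|_\rho^2=B_2+q_2+o_P(E_t),\quad t\langle\tilde\Delta_t,\xi\rangle_K=q+o_P(E_t).$$
In $\|\tilde e_t\|_\rho^2$, the cross term has $F(u)=(1-u)^t(1-(1-u)^t)$ and is $O_P(\omega_t\sqrt b)$. Hence $\|\tilde e_t\|_\rho^2=(1+o_P(1))(b+\bar v)$.

For $g,g'\in\mathcal H_K$,
$$|\langle g,g'\rangle_D-\langle g,g'\rangle_\rho|\le\mathcal S_t|g|_t|g'|_t.\tag{A3}$$
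Together with Lemma A.4 and (A2), these estimates prove the first two claims. They also give
$$t|\Delta_t|_t=O_P(\sqrt{B_1+B_2}+w_t),$$
and (A1) with Lemma A.4 gives $|e_t|_t=O_P(t^{-1/2}+w_t)$.

Let $\xi_{\rm val}$ be the analogue of $\xi$ for the validation sample. Then
$$t(V(t+1)-V(t))=2t\langle\Delta_t,e_t\rangle_{\rm val}+t\|\Delta_t\|_{\rm val}^2-2t\langle\Delta_t,\xi_{\rm val}\rangle_K .$$
Conditionally on $D$, Lemma A.2 bounds the last term by $O_P(\omega_tt|\Delta_t|_t)=o_P(E_t)$. The middle term is $B_2/t+o_P(E_t)$, by (A3) and $B_2\le tB_1$.

Apply (A3) to both samples. Replacing $\langle\cdot,\cdot\rangle_{\rm val}$ by $\langle\cdot,\cdot\rangle_D$ in the first term costs at most
$$O_P(\sqrt{B_1+B_2}+w_t)\,\big(O_P(\omega_t)+\bar{\mathcal S}_tO_P(w_t)\big),$$
where $\bar{\mathcal S}_t$ is the sum of the two versions of $\mathcal S_t$. Since $\bar{\mathcal S}_t\sqrt{B_1+B_2}=O_P(\omega_t)$, this cost is $o_P(E_t)$.

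Finally, (A1) and Lemma A.4 give
$$t\langle\Delta_t,e_t\rangle_D=t\langle\Delta_t,\xi\rangle_K-t\|\Delta_t\|_K^2=q-B_1-q_1+o_P(E_t).$$
The identity $t(b(t+1)-b(t))=-2B_1+B_2/t$ completes the proof. ∎

## Appendix B: Proofs of propositions

**Proof of Proposition 1.** Assumption 2 says that $\#\{\ell:\lambda_\ell>u\}\sim c_Ku^{-s}$ as $u\to0$. Write each noise term as $\int G_t'(u)\,\#\{\ell:\lambda_\ell>u\}\,du$ and substitute $y=tu$. As $t\to\infty$, dominated convergence gives
$$q\sim\sigma^2c_Ks\Gamma(1-s)\frac{t^s}n,\qquad q_1\sim\alpha q,\qquad q_2\sim\tfrac12\alpha(1-s)q,$$
$$\frac{\sigma^2\mathcal N(t^{-1})}n\sim\Gamma(s)q,\qquad\bar v\sim v,\qquad tv'\sim2(1-\alpha)q.\tag{B1}$$
In particular, $B_1\sim(1-\alpha)hq$. Lemmas A.2 and A.5 now give (1).

For $t\le\log n$, all noise terms are negligible by Lemma A.1, so (2) also follows. For (3), note that $E_t/t\asymp b(t)-b(t+1)+v(t+1)-v(t)$, and sum the increments in Lemma A.5. ∎

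From now on we work on the event of Proposition 1. Lemma A.1 has the following consequences:

- $hv'\le-b'\lesssim hv'$, and $-b'\sim hv'$ as $t\to\infty$.
- $h$ and $J$ change by a factor $1+o(1)$ over unit intervals beyond $\log n$.
- $h\ge n^{1-o(1)}$ on $[1,2\log n]$, and $h(1+\chi)=o(1)$ beyond $n/\log^2n$.
- $h\chi\le h\log n+O(1)$.

In particular, $R$ is minimized between $\log n$ and $n/\log^2n$.

Write $H_t=\Psi_{D,t}/(C_\star\mathcal W_{D,t})$ and $t(j)=t_D(C_\star j)$. Call $j$ a *level* if $J_0+c\le j\le n^{1/4}$ for a fixed $c>0$. By (1) and the facts above, uniformly over levels,
$$\log n\le t(j)<\frac n{\log^2n},\qquad J(t(j))=(1+o(1))j,\qquad J\le(1+o(1))j\ \text{ on }[t(j),T].\tag{B2}$$

The first lemma concerns the pilot, so $n$ is replaced by $m$. Put $\hat j=\hat C/C_\star$.

**Lemma B.1.** *Let $j$ be a level, let $u=t(j)$, and fix $\epsilon>0$.*

*(a) If $h\le1-\epsilon$ on $[u,T]$, then $\hat j\ge(1-o(1))j$. In particular, $\hat j\ge J_1-o(1)$.*

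*(b) If $b(t)-b(u)\ge(1+\epsilon)(v(u)-v(t))$ for all $1\le t<u$, then $\hat j\le(1+o(1))j$.*

*Proof.* Let $\tilde t=t(\hat j)$ be the selected pilot time. Since $u$ is a candidate, $V(\tilde t)\le V(u)$.

In case (a), (3) shows that $V$ is strictly increasing on $[u,T]$. Hence $\tilde t\le u$, and so $\hat j>H_{u+1}=(1+o(1))j$. Because $J\ge\mathcal J(h,0)$, the hypothesis holds for every fixed $j\in(J_0,J_1)$. This proves (a), and it shows that $\tilde t<T$, so that $\hat j\le H_{\tilde t}$.

In case (b), (3) gives $V(t)>V(u)$ for all $t<u$. Thus $\tilde t\ge u$, and $\hat j\le H_{\tilde t}\le(1+o(1))j$ by (B2). ∎

Let $\psi(\tau)=(\tau e^{1-\tau})^{1-s}$. This function increases on $[0,1]$, has a nondegenerate maximum $\psi(1)=1$, and then decreases to zero. It satisfies $\int_0^1\psi\,d(\tau^s)=1/\Lambda_s$.

**Lemma B.2.** *Let $\theta=0$, let $j^2=\alpha+(1-\alpha)g$ with $g$ in a compact subset of $(0,\infty)$, and let $u=t(j)$. Then*
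$$b(t)-b(u)\ge(g/\Lambda_s-o(1))(v(u)-v(t))\qquad(1\le t<u),\tag{B3}$$
*and $R(u)\le(\max\{g,\Lambda_s/g\}+o(1))\min R$.*

*Proof.* By (B2), $h(u)=g+o(1)$ and $h\le g+o(1)$ on $[u,T]$. For fixed $\delta>0$, this gives
$$\mu_1(u)/\mu_1((1+\delta)u)\ge(1-o(1))(1+\delta)^{1-s}.$$
For $t\le u$, log-convexity gives
$$\mu_1(t)\ge\mu_1(u)\big[\mu_1(u)/\mu_1((1+\delta)u)\big]^{(1-t/u)/\delta}.$$
Letting $\delta\to0$ slowly, we obtain $h(t)\ge(g-o(1))\psi(t/u)$ for all $t\le u$. Since $\psi$ is increasing, its average over $[t/u,1]$ with respect to $d(\tau^s)$ is at least $1/\Lambda_s$. Integrating $-b'\ge hv'$ proves (B3).

For $t<u$, (B3) yields $R(t)\ge(\min\{1,g/\Lambda_s\}-o(1))R(u)$. For $u<t\le T$, we have $b(u)-b(t)\le(g+o(1))(v(t)-v(u))$, and so $R(u)\le(\max\{1,g\}+o(1))R(t)$. Finally, $\max\{g,\Lambda_s/g\}>1$. ∎

**Lemma B.3.** *Let $\theta\ge0$, let $j$ be a level, and put $u=t(j)$ and $M=\max\{j^2,3\}$. Then $R(u)\lesssim R(t)$ for $t\le u$, and $R(u)\lesssim M(\log M)^{-s}\min R$.*

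*Proof.* For $u/2\le t\le u$, we have $R(t)\ge2^{-s}R(u)$. Since $J(u)\ge J_0+c$, we have $(B_1+B_2)(u)\gtrsim v(u)$. Also $(y+y^2)e^{-y}\le1$ for $y\ge0$. For $t\le u/2$, it follows that
$$b(t)\ge b(u/2)\ge(B_1+B_2)(u)\gtrsim v(u).$$
Together with $b(t)\ge b(u)$, this proves the first claim.

Now let $u<t\le T$, and put $t'=t/\log M$ and $u'=\max\{u,t'\}$. Since $h\lesssim M$ on $[u,T]$, we have $b(u)-b(u')\lesssim Mv(t')$. Since $v'$ is decreasing, we also have $\mu_1(u')\lesssim Mv'(t')$.

Split the sum for $b(u')$ at $\lambda_0=(1-\kappa^2)/(4t')$. For $\lambda_\ell\le\lambda_0$, we have $(1-\lambda_\ell)^{-2t}\le\sqrt M$. Therefore
$$b(u')\le\sqrt M\,b(t)+\mu_1(u')/\lambda_0\lesssim\sqrt M\,b(t)+Mv(t').$$
As $v(t')=(\log M)^{-s}v(t)$ and $v(u)\le v(t)$, the second claim follows. ∎

**Proof of Proposition 2.** By (1), $H_T\to J_0$, which proves the first claim. The second follows from Lemma B.3 and (2). ∎

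## Appendix C: Proofs of theorems

The bounds of Appendix B are uniform over levels. They therefore apply on $D$ to the random level $\hat j$, although the pilot is part of $D$. By (2), it suffices to compare values of $R$.

### C.1 Proof of Theorem 1

Integration against the spectral tail gives, for $k=0,1,2$,
$$B_k\sim2rc\,\Gamma(2r+k)\,2^{-2r-k}\,t^{-2r}.\tag{C1}$$
So Assumption 3 holds, $\chi(t)\to r+\frac12$, and $h(t)\sim(t^*/t)^{2r+s}$. Here $t^*$ minimizes $c\,\Gamma(2r+1)(2t)^{-2r}+v(t)$.

Put $j^*=\mathcal J(1,r+\frac12)$. On the pilot, apply Lemma B.1(a) at level $j^*-\epsilon$. At level $j^*+\epsilon$, $h$ exceeds $1$ by a fixed amount on $[1,u]$, so Lemma B.1(b) applies. Hence $\hat j\to j^*$.

On the full sample, (B2) now gives $h(\hat t)\to1$. Thus $\hat t/t^*\to1$ and $R(\hat t)\sim\min R$. ∎

### C.2 Upper bounds in Theorems 2 and 3

For $\theta=0$, define $\hat g$ by $\hat j^2=\alpha+(1-\alpha)\hat g$. Lemma B.1(a) gives $\hat g\ge1-o(1)$. Inequality (B3) with $g=\Lambda_s+\epsilon$ verifies the hypothesis of Lemma B.1(b), so $\hat g\le\Lambda_s+o(1)$. Lemma B.2 on the full sample then bounds the price by $\Lambda_s+o(1)$.

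For $\theta>0$, take $j=c_3\sqrt{\log m}$ and $u=t(j)$ on the pilot. We have $J^2\lesssim1+h\log m$, so $h(u)\ge2/s$ if $c_3$ is large. Since $\mu_1$ is decreasing, for $t<u$,
$$b(t)-b(u)\ge2\mu_1(u)(u-t)\ge s\,h(u)(v(u)-v(t)).$$
Lemma B.1 gives $J_1-o(1)\le\hat j\lesssim\sqrt{\log L}$. Lemma B.3 then bounds the price by a multiple of $\log L/(\log\log L)^s$.

For the bound $n/L$, indicate the sample size by a subscript, and let $\tilde t$ be the selected pilot time. We have $h_n=(n/m)h_m$, with $n/m\ge1+c$. Also $h_m(1+\chi)\gtrsim1$ at $\tilde t$. Therefore $J_n(\tilde t)\ge(1+c')J_m(\tilde t)$, and (1) and (B2) imply $\hat t\ge\tilde t$.

Let $u$ be the pilot time at level $J_1$. Then $V(\tilde t)\le V(u)$, so $R_m(\tilde t)\lesssim R_m(u)$ by (3). Two applications of Lemma B.3 give
$$R_n(\hat t)\lesssim R_n(\tilde t)\le R_m(\tilde t)\lesssim R_m(u)\lesssim\min R_m\le\frac nm\min R_n .\qquad∎$$

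### C.3 Lower bounds in Theorems 2 and 3

**The base target.** Start from $a_\ell=e^{-\ell}$, mark its quantities by a superscript $0$, and put $\nu=s/(1+s)$. For large $t$ and $k=0,1,2$,
$$e^{-c't^\nu}\le\mu_k^0(t)\le e^{-ct^\nu},\qquad\chi^0(t)\gtrsim t^\nu .$$
The lower bound on $\mu_k^0$ comes from the term $\ell=\lceil t^\nu\rceil$, and the upper bound from splitting the sum there. For large $c''$, the indices $\ell\le c''t^\nu$ carry half of $\mu_1^0$, which gives the bound on $\chi^0$.

Since $t(\log h^0)'\le1-s-2\chi^0$, the function $h^0$ is eventually decreasing. For $t\ge\tau_N:=(\log N)^{3/s}$, the base target contributes $o(1/N)$ to $b$, $B_1$ and $B_2$.

**Bumps.** A *bump* $(g,u,N)$ adds $g\,s\,e^{1-s}v_N(u)/(1-s)$ to $a_\ell^2$, at an index with $2u\lambda_\ell\sim1-s$. At sample size $N'$, it adds
$$(N'/N)\,g\,(\psi(t/u)+o(1))$$
to $h(t)$, uniformly in $t$. It adds $O(gN'/N)$ to $h\chi$.

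We add bumps in stages, along sample sizes $n_1<n_2<\cdots$ with pilot training sizes $m_i$. Each stage has at most $\log N$ bumps, with $N\in\{n_i,m_i\}$, $g\le\log N$ and $N^{1/8}\le u\le N^{1/4}$. If the $n_i$ grow fast enough, three things hold:

- The resulting target is in $\mathcal H_K$ and satisfies Assumption 3.
- The stages before stage $i$ contribute $o(\mu_k^0(t))$ to $\mu_k(t)$ for $t\ge\log m_i$, since their contribution decays exponentially.
- The later stages have total squared $L^2$ norm at most $n_i^{-2}$.

So at stage $i$, only the base target and the bumps of that stage matter. We drop the index $i$.

In the two constructions for Theorem 2, $\epsilon$ is small and fixed. To remove it, use each value in a null sequence at infinitely many stages, and pass to a diagonal subsequence.

**The price $e^{s-1}/s$.** Use the bump $(1+\epsilon,u,n)$ with $u=n^{1/4}$. On the pilot, it adds at most $1-c$ to $h$, because $m\le(1-c')n$. For $t\le\tau_m$, it adds $o(1)$. Since $h^0$ is eventually decreasing, Lemma B.1(b) applies at every fixed $g>1$. Hence $\hat g\to1$.

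On the full sample, $h(t)=(1+\epsilon)\psi(t/u)+o(1)$ for $t\ge\tau_n$. So $\hat t=u(1+O(\sqrt\epsilon))$, and
$$R(\hat t)=v(u)\Big(\frac1{1-s}+O(\sqrt\epsilon)\Big),\qquad R(\lceil\tau_n\rceil)=v(u)\Big(\frac{se^{1-s}}{1-s}+O(\epsilon)\Big).$$
The ratio is $e^{s-1}/s+O(\sqrt\epsilon)$.

**The endpoints for $\hat C$.** Theorem 1 gives the lower endpoint. For the upper one, let $\delta=\epsilon^3$ and use the bumps $(g_k,u_k,m)$ with
$$g_k=\Lambda_s-\epsilon-(k-1)\delta,\qquad u_k=m^{1/8}(\log m)^k,$$
for $k=1,2,\dots$ up to the first $g_k$ below $3/4$. On the pilot, $h(t)=\sum_kg_k\psi(t/u_k)+o(1)$ for $t\ge\tau_m$.

Let $u$ be the pilot time for any $g\in[7/8,g_1-\delta]$. By (B2), $u\asymp u_k$ for some $k$ other than the last, and $g_{k+1}\le g+o(1)$. Hence $\psi(u/u_k)\ge1-2\delta$, and so $u=u_k(1+O(\sqrt\delta))$.

The pilot time $t'$ for $g=\Lambda_s$ is at most $\tau_m$, and $h$ is bounded beyond it. Integrating $-b'\sim hv'$ gives
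$$b(t')-b(u)=v(u_k)\big(g_k/\Lambda_s+O(\sqrt\delta)\big),\qquad v(u)-v(t')=v(u_k)\big(1+O(\sqrt\delta)\big).$$
Since $g_k\le\Lambda_s-\epsilon$ and $\sqrt\delta=\epsilon^{3/2}$, (3) gives $V(u)>V(t')$. No such $g$ is selected. As $\hat g\ge1-o(1)$, we conclude that $\hat g\ge\Lambda_s-2\epsilon$. This completes the proof of Theorem 2.

**The lower bound in Theorem 3.** Use the bump $(g,u,n)$ with $g=\epsilon\log L$ and $u=n^{1/4}$. Because $L\log L\le n$, it adds at most $1/4$ to $h$ on the pilot when $\epsilon$ is small.

If $t\ge\log m$ and $h(t)\ge1/2$, then $h^0(t)\ge1/5$. Also $h^0(t)\gtrsim me^{-c't^\nu}$. At such a time,
$$h\chi\ge h^0\chi^0\gtrsim t^\nu\max\{1,me^{-c't^\nu}\}\gtrsim\log m.$$
So Lemma B.1(a) applies at a level $j=c_4\sqrt{\log L}$, with $c_4$ independent of $\epsilon$. It gives $\hat j\ge(1-o(1))j$.

On the full sample, $J\lesssim1+\sqrt g$ for $t\ge\tau_n$. For small $\epsilon$, this bound is below $j/2$, so $\hat t\le\tau_n$ and $R(\hat t)\gtrsim g\,v(u)$. At $t=\lceil2u\log g/(1-s)\rceil$, however, $R(t)\lesssim(\log g)^sv(u)$. The price is at least a multiple of $g/(\log g)^s$. ∎

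### C.4 Proof of Theorem 4

By (3), $V$ decreases on $[1,2\log m]$ and increases beyond $m/\log^2m$. So $t_{HO}$ is an interior minimizer, and
$$V(t_{HO}-1)\ge V(t_{HO})\le V(t_{HO}+1).$$
Applying (3) to these two increments gives $h(t_{HO})\to1$. Then (1) gives $\check C\to C_\star$.

On the full sample, the summands defining $\check t$ are negative for $k<\log n$, by Lemmas A.1 and A.5 and the bound $\mathcal N_D(k^{-1})\le k$. Thus $\check t\ge\log n$. For $k\ge\log n$, Lemmas A.2 and A.5 and (B1) show that the $k$th summand is
$$\frac{(1-\alpha)q-B_1+o(E_k)}k=\tfrac12\big(R(k+1)-R(k)\big)+o(E_k/k).$$
Sum between $\check t$ and an integer minimizer $t^*$ of $R$. The definition of $\check t$ gives $R(\check t)-R(t^*)\le o(1)(R(\check t)+R(t^*))$. Hence $R(\check t)\sim R(t^*)$. ∎

### C.5 Proof of Theorem 5

Take $\varphi_1=1$, $\varphi_\ell(x)=\sqrt2\cos(\pi(\ell-1)x)$ for $\ell\ge2$, and $a_\ell^2=\ell^{-9}$. Fix a large integer $Q$ and a rapidly growing sequence $n_i$. Put $k_i=\lceil(n_i/\log^2n_i)^{1/4}\rceil$ and
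$$\lambda_\ell=\begin{cases}k_i^{-4}/4,&k_i\le\ell\le Qk_i\text{ for some }i,\\ \ell^{-4}/4,&\text{otherwise.}\end{cases}$$
Choose the $n_i$ so that the blocks are disjoint, $\kappa^2<1$, and $k_{i-1}^4=o(\log m_i)$. Then $\lambda_\ell\asymp\ell^{-4}$ and $b(t)\asymp t^{-2}$, so Appendix A applies with $s=1/4$.

The condition on $L$ gives $m_i=o(k_i^4)$. Between blocks $i-1$ and $i$, the eigenvalue counting function and the spectral tail of the target agree with those of the unmodified kernel. Elsewhere they agree up to constant factors. By dominated convergence, (B1) and (C1) hold with $r=1$, uniformly for $\log m_i\le t\le m_i$.

These are the only uses of Assumption 2 in the pilot part of Section C.1. Along $n_i$, therefore,
$$\hat C\to C_\star\,\mathcal J(1,\tfrac32)\le\sigma(0.53+0.48\,\theta).$$

Now consider the full sample at $t_i=2k_i^4\le T$. On block $i$, we have $t_i\lambda_\ell=1/2$. Hence
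$$\frac{nq_k}{\sigma^2}\ge(1-o(1))(Q-1)k_i\,2^{-k}e^{-1}\quad(k=1,2),\qquad\mathcal N(t_i^{-1})\le\Big(\frac Q3+c\Big)k_i,$$
where $c$ does not depend on $Q$. Lemmas A.2 and A.5 give
$$\frac{\Psi_{D,t_i}}{\mathcal W_{D,t_i}}\ge\sigma\Big(\sqrt{\frac3{2e}}+\theta\sqrt{\frac3{4e}}\Big)\big(1-O(1/Q)-o(1)\big).$$
For large $Q$, this exceeds $\sigma(0.74+0.52\,\theta)>\hat C$. So $\hat t\ge t_i$.

By Lemma A.5 and the monotonicity of $\bar v$,
$$\|f_{\hat t}-f_\rho\|_\rho^2\gtrsim t_i^{1/4}/n\asymp n^{-3/4}(\log n)^{-1/2}.$$
The iterate at $t=\lceil n^{4/9}\rceil$ has squared error $O(n^{-8/9})$. The price is at least a multiple of $n^{5/36}/\sqrt{\log n}$, which eventually exceeds $n^{1/8}$. ∎
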